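# Approximation Bounds for Average Linkage: Forests, Planar Graphs, and Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Average linkage is a 1/3-approximation for the Moseley–Wang reward objective. In the worst case it does no better asymptotically, and a random tree has the same ratio. This paper asks how far the guarantee can be improved when the graph of nonzero similarities is restricted and the weights remain arbitrary. The main result is that average linkage beats 1/3 by a constant on every proper minor-closed class of graphs. Its worst-case ratio is exactly 1/2 on forests and is $1/3+\Theta(1/h)$ on graphs of treewidth at most $h$. On planar graphs the asymptotic ratio lies between $2/5$ and $2\sqrt3-3\approx0.464$. Sparsity alone does not suffice, since the ratio is 1/3 on 2-degenerate graphs. For unrestricted inputs on $n$ points, we show that the worst-case ratio is $1/3+\Theta(n^{-1/2})$. The previous bounds on this second term were $\Omega(n^{-2})$ and $O(n^{-1/3})$.

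## 1. Introduction

A hierarchical clustering arranges $n$ data points as the leaves of a rooted tree, so that similar points meet far from the root. One of the standard ways to build such a tree is **average linkage**. It starts from singleton clusters and repeatedly merges two clusters whose average pairwise similarity is largest.

**Motivation:** Moseley and Wang (2023), in work that first appeared in 2017, introduced a reward objective and proved that average linkage earns at least a third of the optimum. They proved the same for recursive random splitting. Charikar et al. (2019a) then showed that 1/3 is tight for average linkage. On general inputs, therefore, the approximation ratio does not distinguish this popular algorithm from one that ignores the data.

Moseley and Wang ask whether some restriction on the input graph rules out the bad examples and permits a better guarantee. They also observe that on $n$ points the ratio exceeds 1/3 by $\Omega(n^{-2})$, which leaves the true size of this excess open. This paper answers the first question for minor-closed classes and determines the order of the excess.

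**Problem Formulation:** The input is a graph $G=(V,E)$ with $n\ge3$ vertices and at least one edge. Each edge has a positive similarity $w_{ij}$, and $w_{ij}=0$ for non-edges. For a binary tree $T$ with leaf set $V$, write $T[i\vee j]$ for the smallest subtree containing $i$ and $j$. The goal is to maximize

$$\mathrm{reward}_G(T)=\sum_{i<j}w_{ij}\bigl(n-|\mathtt{leaves}(T[i\vee j])|\bigr).$$

The *ratio* of average linkage on an input is its reward divided by the optimal reward. All restrictions in this paper concern the edge set $E$. The weights on the edges are arbitrary.

**Results:** Our main guarantee (Theorem 4) implies that on graphs of treewidth at most $h$ the ratio is at least

$$\frac{h+1}{3h+1}-\frac1{\sqrt n}.$$

The same bound holds for planar graphs with $h=3$, and for $K_p$-minor-free graphs with $h=O(p\sqrt{\log p})$. Consequently, average linkage beats 1/3 by a constant on a minor-closed class if and only if the class omits some graph (Corollary 9). Random splitting has ratio exactly 1/3 already on matchings (Moseley and Wang, 2023, Lemma 4). The objective thus separates the two algorithms on forests, planar graphs and graphs of bounded treewidth.

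We then construct examples that limit further improvement. For treewidth $h$, the asymptotic advantage over 1/3 that we prove is within a factor of three of the truth, and for forests it is exact. For 2-degenerate graphs no constant advantage exists. For general graphs the advantage is $\Theta(n^{-1/2})$. Table 1 collects the bounds.

| Input graph | Guarantee | Counterexample |
|---|---|---|
| Forest | $1/2$ [Thm. 7] | $1/2$ [Thm. 12] |
| Treewidth $\le2$ | $3/7$ [Thm. 4] | $2\sqrt3-3$ [Thm. 12] |
| Planar | $2/5$ [Thm. 4] | $2\sqrt3-3$ [Thm. 12] |
| Treewidth $\le h$ | $\frac13+\frac{2}{9h+3}$ [Thm. 4] | $\frac13+\frac2{3h+6}$ [Thm. 12] |
| 2-degenerate | $1/3$ [Moseley and Wang] | $1/3$ [Thm. 13] |
| Arbitrary | $\frac13+\Omega(n^{-1/2})$ [Thm. 8] | $\frac13+O(n^{-1/2})$ [Thm. 14] |

*Table 1: Lower and upper bounds on the worst-case ratio of average linkage. All rows but the last refer to its limit inferior as $n\to\infty$.*

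**Related Work (This Objective):** The closest results are those of Moseley and Wang (2023) and Charikar et al. (2019a). The latter's example has ratio $1/3+O(n^{-1/3})$ and contains cliques of size $n^{2/3}$. Charikar et al. (2019b) prove that average linkage is a 1/2-approximation when the points lie on a line and similarity decreases with distance. We use the decomposition of the reward into triples from those two papers. Our subject is average linkage itself, and other algorithms achieve larger ratios, such as the 0.585 of Alon et al. (2020).

**Related Work (Other Objectives and Running Time):** The reward is the complement of the cost of Dasgupta (2016). Cohen-Addad et al. (2019) give lower bounds for linkage algorithms under that cost, and Høgemo et al. (2021) study it on trees. The fact that contracting clusters keeps a minor-free graph sparse has been used to bound the running time of average linkage (Dhulipala et al., 2021; see also Bateni et al., 2024). Here we use it to bound the quality of the output.

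## 2. Preliminaries

Let $W=\sum_{i<j}w_{ij}$, and let $\mathrm{cost}_G(T)=nW-\mathrm{reward}_G(T)$ be Dasgupta's cost. An optimal tree is denoted $T^*$. Every subtree $T^*[i\vee j]$ has at least two leaves, so $\mathrm{reward}_G(T^*)\le(n-2)W$.

For disjoint sets $A,B$, let $w(A,B)$ be the total weight between them and let $\bar w(A,B)=w(A,B)/(|A||B|)$. Average linkage merges a pair of current clusters maximizing $\bar w$, with ties broken arbitrarily. From now on $T$ is its output. Its *surplus* is

$$\Gamma=\mathrm{reward}_G(T)-\tfrac13(n-2)W .$$

### 2.1 Analyzing the Surplus

The *level* of the merge of $A$ and $B$ is $\bar w(A,B)$. Levels never increase, because $\bar w(A\cup B,C)$ is a convex combination of $\bar w(A,C)$ and $\bar w(B,C)$. Let $u_{ij}$ be the level of the merge that joins $i$ and $j$. Replacing $w$ by $u$ preserves the total weight across every merge. It therefore preserves both $W$ and the reward of $T$.

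For $t>0$, let $\mathcal C_t$ be the set of clusters after all merges of level at least $t$. Two vertices $i,j$ share a cluster of $\mathcal C_t$ exactly when $u_{ij}\ge t$. Distinct clusters of $\mathcal C_t$ have average similarity less than $t$. Each cluster of $\mathcal C_t$ is connected in $G$, since it was formed by merges of positive level.

**Lemma 1** *The surplus is nonnegative and satisfies*

$$3\Gamma=\sum_{i\in V}\ \sum_{\{j,k\}\subseteq V\setminus\{i\}}|u_{ij}-u_{ik}|=\int_0^\infty\sum_{A\in\mathcal C_t}|A|\,(|A|-1)\,(n-|A|)\,dt .$$

**Proof** In a triple of vertices, the pair joined first has some $u$-value $\alpha$, and the other two pairs have a common value $\beta\le\alpha$. The triple contributes $\alpha$ to the reward and $\alpha+2\beta$ to $(n-2)W$. It thus contributes $2(\alpha-\beta)$ to $3\Gamma$, and it contributes the same to the double sum.

Also, $\alpha-\beta$ is the length of the set of $t$ for which the triple meets exactly two clusters of $\mathcal C_t$. For a given $t$, the number of such triples is $\sum_{A\in\mathcal C_t}\binom{|A|}2(n-|A|)$. ■

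### 2.2 Breaking Ties

The next lemma lets us choose the tie-breaking in our counterexamples.

**Lemma 2** *Fix an execution of average linkage on $G$. There is an arbitrarily small change of the weights, keeping the edge set, after which every execution makes exactly the same merges of positive level as the fixed one.*

**Proof** Let $\epsilon>0$. If the endpoints of an edge are joined in step $s$, multiply its weight by $1+\epsilon(n-s)$. Suppose the first $s-1$ steps are unchanged. The average of the pair chosen in step $s$ is multiplied by $1+\epsilon(n-s)$. Edges between any other pair of clusters are joined later, so that pair's average is multiplied by at most $1+\epsilon(n-s-1)$. If its level is positive, the chosen pair is now the unique maximizer. ■

Merges of level zero earn nothing, and the reward of every tree is continuous in the weights. A bad ratio for one execution therefore gives an arbitrarily close ratio for all executions on a perturbed input.

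### 2.3 Graphs with Sparse Minors

Minors are taken to be simple graphs.

**Definition 3** *For an integer $h\ge1$, a graph is* $h$-thin *if each of its minors with $m\ge h$ vertices has at most $hm-\binom{h+1}2$ edges.*

By the standard edge bounds, forests are 1-thin, graphs of treewidth at most $h$ are $h$-thin, and planar graphs are 3-thin.

If every minor of a graph has average degree at most $h$, then the graph is $h$-thin. Indeed, $hm/2\le hm-\binom{h+1}2$ for $m>h$, and the condition is trivial for $m=h$. Graphs with no $K_p$ minor have average degree $O(p\sqrt{\log p})$ (Kostochka, 1984; Thomason, 1984), so they are $O(p\sqrt{\log p})$-thin.

## 3. A Guarantee for Average Linkage on Graphs with Sparse Minors

This section proves the main result.

**Theorem 4** *Let $G$ be an $h$-thin graph on $n$ vertices with arbitrary positive edge weights. Then average linkage returns a tree $T$ with*

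$$\mathrm{reward}_G(T)\ge\Bigl(\frac{h+1}{3h+1}-\frac1{\sqrt n}\Bigr)(n-2)W .$$

*In particular, its ratio is at least $\frac{h+1}{3h+1}-\frac1{\sqrt n}$.*

By Lemma 1, surplus accumulates at those levels $t$ where some cluster is large but is not nearly all of $V$. In a thin graph the algorithm cannot skip this stage. While all clusters are small, few pairs of them are adjacent, so the weight between clusters is concentrated enough to force merges at a high level.

We make this quantitative with a potential function. The first lemma bounds the fraction of vertex pairs that lie in adjacent clusters.

**Lemma 5** *Let $H$ be an $h$-thin graph on $\{1,\dots,m\}$, and let $x_1\ge\dots\ge x_m\ge0$. Then*

$$\sum_{\{a,b\}\in E(H)}x_ax_b\le\sum_{a<b,\ a\le h}x_ax_b .$$

**Proof** Fix $\theta\ge0$ and call a pair $a<b$ *heavy* if $x_ax_b>\theta$. We show that the number of heavy edges is at most the number of heavy pairs with $a\le h$. Integrating over $\theta$ then gives the lemma.

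The claim is clear if every heavy pair has $a\le h$. Otherwise, let $J$ be the largest index in a heavy pair whose indices both exceed $h$. By monotonicity, every pair $a<b\le J$ with $a\le h$ is heavy. There are $hJ-\binom{h+1}2$ such pairs, which is at least the number of edges inside $\{1,\dots,J\}$. Every heavy edge with $b>J$ is itself a heavy pair with $a\le h$. ■

The second lemma will bound the derivative of the potential.

**Lemma 6** *Let $x_1\ge\dots\ge x_m\ge0$ sum to one. Define*

$$D=1-\sum_ax_a^2,\qquad S=\sum_ax_a^2(1-x_a),\qquad N=2\sum_{h<a<b}x_ax_b .$$

*If $v\ge0$ and $N\le v^2\le D$, then $v^3+(2-3v)D\le(3h+1)S$.*

**Proof** Append zeros so that $m>h$. The left side has derivative $3(v^2-D)\le0$ in $v$, so we may assume $v^2=N$.

Below, sums over distinct indices are over ordered tuples. Let $D_3$ be the sum of $x_ax_bx_c$ over distinct $a,b,c$. Multiplying $D=\sum_{a\ne b}x_ax_b$ by $\sum_cx_c=1$ gives $D=D_3+2S$. The claim is therefore equivalent to

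$$2D_3-3vD+v^3\le3(h-1)S. \tag{1}$$

Put $Y=\sum_{a\le h}x_a$ and $R=1-Y$. Let $E_2$, $E_3$ and $M$ be the sums of $x_ax_b$, $x_ax_bx_c$ and $x_a^2x_b$, respectively, over distinct indices at most $h$. By Maclaurin's inequality, the sum of $x_ax_bx_c$ over distinct indices greater than $h$ is at most $N^{3/2}=v^3$. Hence

$$D=E_2+2YR+v^2,\qquad D_3\le E_3+3E_2R+3Yv^2+v^3 .$$

Since $R^2-v^2=\sum_{a>h}x_a^2\le x_hR$, we have $0\le R-v\le x_h$. Substitution gives

$$\begin{aligned}2D_3-3vD+v^3&\le2E_3+3E_2R+3E_2(R-v)-6Yv(R-v)\\&\le2E_3+3E_2R+3E_2x_h .\end{aligned}$$

If $h=1$, then $E_2=E_3=0$ and (1) follows.

Suppose $h\ge2$. The AM–GM inequality gives $E_3\le(h-2)M$ and $E_2\le(h-1)\sum_{a\le h}x_a^2$. Also $E_2x_h\le M$. As $2h-1\le3(h-1)$, the last bound is at most

$$(2h-1)M+3(h-1)R\sum_{a\le h}x_a^2\ \le\ 3(h-1)\sum_{a\le h}x_a^2\,(Y-x_a+R)\ \le\ 3(h-1)S .$$

This proves (1). ■

**Proof of Theorem 4** If $n<36$, the claimed coefficient is below 1/3 and the theorem follows from $\Gamma\ge0$. Assume $n\ge36$, and put $\sigma=1/(3h+1)\le1/4$.

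For $t>0$, let $x_1\ge x_2\ge\cdots$ be the sizes of the clusters of $\mathcal C_t$ divided by $n$. Define $D(t)$, $S(t)$ and $N(t)$ as in Lemma 6, and let $Q(t)=\sum_ax_a^2=1-D(t)$. Then $Q$ is a nonincreasing step function, and $n^2Q(t)-n$ counts the ordered pairs $i\ne j$ with $u_{ij}\ge t$. Define

$$z(t)=\frac1t\int_0^tQ(s)\,ds=\frac1n+\frac2{n^2}\sum_{i<j}\min\Bigl(\frac{u_{ij}}t,\,1\Bigr),\qquad v(t)=\sqrt{1-z(t)} .$$

*Using thinness.* Let $H$ be obtained from $G$ by contracting the clusters of $\mathcal C_t$. It is a minor of $G$, so it is $h$-thin. Over the pairs of vertices in different clusters, $u$ and $w$ have the same sum. Two clusters have average similarity less than $t$ if they are adjacent in $H$, and zero otherwise. By Lemma 5,

$$Q\ \le\ z\ \le\ Q+2\sum_{\{a,b\}\in E(H)}x_ax_b\ \le\ 1-N .$$

Thus $N\le v^2\le D$ for every $t>0$.

*The potential.* Let $\psi(z)=2(1-z)-2(1-z)^{3/2}$, which is continuously differentiable on $[0,1]$, and set

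$$\Phi(t)=t\,\psi(z(t)) .$$

The function $\Phi$ is continuous and tends to zero as $t\to0$. Away from the finitely many jumps of $Q$, we have $tz'=Q-z=v^2-D$ and $\psi'(z)=3v-2$. By Lemma 6,

$$\Phi'=2v^2-2v^3+(3v-2)(v^2-D)=v^3+(2-3v)D\le S/\sigma .$$

Moreover, $\psi(z)=2v^2(1-v)\ge v^2(1-v^2)=z(1-z)$. So for every $\tau>0$,

$$\int_0^\tau S\,dt\ \ge\ \sigma\,\Phi(\tau)\ \ge\ \sigma\,(1-z(\tau))\int_0^\tau Q\,dt . \tag{2}$$

*From the potential to the surplus.* By Lemma 1, $\Gamma=\frac{n^3}3\int_0^\infty g\,dt$, where

$$g(t)=\sum_ax_a\Bigl(x_a-\frac1n\Bigr)(1-x_a)\ \ge\ S(t)-\frac1n .$$

Put $\omega=\int_0^\infty(Q-\frac1n)\,dt=2W/n^2$ and choose $\tau=\omega\sqrt n$. Then $z(\tau)\le\frac1n+\frac\omega\tau\le\frac2{\sqrt n}$. Let $I=\int_0^\tau(Q-\frac1n)\,dt\le\omega$. Inequality (2) yields

$$\int_0^\tau g\,dt\ \ge\ \sigma\Bigl(1-\frac2{\sqrt n}\Bigr)I-\frac\tau n\ \ge\ \sigma I-\frac{3\omega}{2\sqrt n}.$$

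For $t\ge\tau$ we have $x_1^2\le Q(t)\le z(\tau)\le1/3$, so $1-x_a\ge1/4\ge\sigma$ for all $a$. Therefore $g\ge\sigma(Q-\frac1n)$ on this range, and $\int_\tau^\infty g\,dt\ge\sigma(\omega-I)$. Adding the two ranges gives

$$\Gamma\ \ge\ \frac{n^3\omega}3\Bigl(\sigma-\frac3{2\sqrt n}\Bigr)=\Bigl(\frac{2\sigma}3-\frac1{\sqrt n}\Bigr)nW .$$

Because $\Gamma\ge0$, this remains true with $(n-2)W$ in place of $nW$. Finally, $\frac13+\frac{2\sigma}3=\frac{h+1}{3h+1}$. ■

For forests the error term can be removed. The proof is the charging argument of Moseley and Wang with one of its two loss terms absent, much as in the analysis of points on a line by Charikar et al. (2019b).

**Theorem 7** *If $G$ is a weighted forest, then $\mathrm{reward}_G(T)\ge\frac12(n-2)W\ge\frac12\mathrm{reward}_G(T^*)$.*

**Proof** Consider a merge of $A$ and $B$ at level $t$, and a third current cluster $C$. The triples with one vertex in each of these clusters contribute $t|A||B||C|$ to the reward. They contribute $(t+\bar w(A,C)+\bar w(B,C))|A||B||C|$ to $(n-2)W$. Every triple arises in this way exactly once.

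Both averages involving $C$ are at most $t$. If $t>0$, the three clusters are connected and $A$ is adjacent to $B$. One of the two averages is then zero, since $G$ has no cycle. In all cases the second contribution is at most twice the first. ■

## 4. A Guarantee for Average Linkage on General Graphs

Without any assumption on $G$, a tradeoff remains. If the first merge of each vertex tends to have a high level, the surplus is large. Otherwise the weight is spread over many edges per vertex, and no tree can come very close to $(n-2)W$.

**Theorem 8** *On every weighted graph with $n\ge5$ vertices,*

$$\mathrm{reward}_G(T)\ge\Bigl(\frac13+\frac{\sqrt{2n-2}-5/2}{3(n-2)}\Bigr)\mathrm{reward}_G(T^*) .$$

**Proof** Let $f_i=\max_ju_{ij}$ be the level of the first merge involving $i$, and let $F=\sum_if_i>0$. For each $i$, fix a vertex $j$ attaining this maximum and keep only the terms of the double sum in Lemma 1 that involve it. This gives

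$$3\Gamma\ \ge\ \sum_i\sum_{k\ne i}(f_i-u_{ik})=(n-1)F-2W. \tag{3}$$

Next we bound the shortfall of the optimal tree,

$$\Delta=(n-2)W-\mathrm{reward}_G(T^*)=\sum_{i<j}w_{ij}\bigl(|\mathtt{leaves}(T^*[i\vee j])|-2\bigr).$$

At the first merge involving $i$ or $j$, the singletons $\{i\}$ and $\{j\}$ were available. Hence $w_{ij}\le\max(f_i,f_j)$. Assign each edge to an endpoint with the larger value of $f$.

Let $a_1,a_2,\dots$ be the weights of the edges assigned to $i$, in nondecreasing order of the size of $T^*[i\vee j]$, and let $W_i$ be their sum. These subtrees are nested, so the $\ell$-th has at least $\ell+1$ leaves. The edges assigned to $i$ thus contribute at least $\sum_\ell(\ell-1)a_\ell$ to $\Delta$. Since each $a_\ell\le f_i$,

$$W_i^2=\sum_\ell a_\ell^2+2\sum_\ell a_\ell\sum_{\ell'<\ell}a_{\ell'}\ \le\ f_iW_i+2f_i\sum_\ell(\ell-1)a_\ell .$$

A vertex with $f_i=0$ receives no edges. Summing over the other vertices and applying Cauchy–Schwarz,

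$$\Delta\ \ge\ \sum_{i:f_i>0}\frac{W_i^2}{2f_i}-\frac W2\ \ge\ \frac{W^2}{2F}-\frac W2. \tag{4}$$

Adding (3) and (4) and using AM–GM, we obtain

$$3\,\mathrm{reward}_G(T)-\mathrm{reward}_G(T^*)=3\Gamma+\Delta\ \ge\ \bigl(\sqrt{2n-2}-\tfrac52\bigr)W .$$

The coefficient is positive for $n\ge5$, and $W\ge\mathrm{reward}_G(T^*)/(n-2)$. ■

Together, Theorems 4 and 8 give a bound that does not depend on $n$.

**Corollary 9** *There is an absolute constant $c>0$ such that average linkage has ratio at least $\frac13+\frac ch$ on every weighted $h$-thin graph with $n\ge5$ vertices. On the weighted graphs with $n\ge5$ from a minor-closed class, the ratio is bounded away from $\frac13$ if and only if the class is not the class of all graphs.*

**Proof** If $\sqrt n\ge9h+3$, Theorem 4 gives ratio at least $\frac13+\frac1{9h+3}$. Otherwise Theorem 8 gives $\frac13+\Omega(n^{-1/2})=\frac13+\Omega(1/h)$.

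A minor-closed class that omits a graph on $p$ vertices is $K_p$-minor-free, so its members are $h$-thin for a fixed $h$. For the class of all graphs, the ratio approaches 1/3 by Charikar et al. (2019a), or by Theorem 14 below. ■

## 5. Negative Results

Each proof in this section describes one valid execution of average linkage, computes its reward, and compares it with a better tree $T'$. Lemma 2 then makes the conclusion independent of tie-breaking.

### 5.1 Base Counterexample Graphs

The first family develops the clique star graph of Moseley and Wang (2023), in which star centers merge before collecting their leaves. We use several groups of centers, and keep them apart by feeding each its own private leaves first.

**Definition 10 (Hub Graph)** *Let $h\ge1$ and $k\ge2$, and let $m$ and $q$ be positive multiples of $k$. The* centers *are vertices $c_{a,b}$ for $a\in[h]$ and $b\in[k]$.*

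- *For each $a$, the centers $c_{a,1},\dots,c_{a,k}$ form a path whose edges have weight $k^2$.*
- *Each center has $m/k-1$* private leaves*, adjacent to that center only.*
- *For each $b$, there are $(hm+q)/k$* shared leaves*, each adjacent to all of $c_{1,b},\dots,c_{h,b}$.*

*Edges at leaves have unit weight. There are $n=2hm+q$ vertices.* Block $b$ *consists of $c_{1,b},\dots,c_{h,b}$ and their leaves, and has $n/k$ vertices.*

The hub graph has treewidth at most $h$. To see this, give each leaf of block $b$ a bag containing it and the $h$ centers of the block. Pass from block $b$ to block $b+1$ by adding $c_{a,b+1}$ and then dropping $c_{a,b}$, for one $a$ at a time. For $h=1$ the graph is a tree. For $h=2$ it has treewidth at most two and so is planar.

The second family keeps the layout of Charikar et al. (2019a), in which the good tree groups rows and the algorithm groups columns. Their columns are cliques. We assemble the columns with only constant weight per vertex, using the familiar fact that distinct low-degree polynomials rarely agree.

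**Definition 11 (Parabola Graph)** *Given a large $n$, let $p$ be the least power of two with $p^4\ge n$, and let $\mathbb F$ be the field with $p$ elements. Put $r=\lfloor n/p^2\rfloor\le p^2$ and choose a set $P\subseteq\mathbb F^2$ of size $r$. The vertices are the tuples $(a,b,x,y)\in P\times\mathbb F^2$, together with $n-rp^2<p^2$ isolated vertices.*

*A* row *consists of the tuples with given $(x,y)$, and a* column *of those with given $(a,b)$. Column $(a,b)$ is divided into $p$* groups *of size $p$, defined by the equations $y=ax^2+bx+c$ for $c\in\mathbb F$. The edges are as follows.*

- *Each row is a clique of unit-weight edges.*
- *Each group is spanned by a path whose edges have weight 2.*
- *Any two groups in the same column are joined by one edge of weight 2.*

### 5.2 Forests, Planar Graphs, and Bounded Treewidth

Define

$$\rho_h=\frac{\sqrt{h+7}}{\sqrt{h+7}+2\sqrt{h+1}} .$$

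Then $\rho_1=1/2$ and $\rho_2=2\sqrt3-3$. From $\sqrt{(h+1)(h+7)}\le h+4$ we get $\rho_h\le\frac13+\frac2{3h+6}$.

**Theorem 12** *For every $h\ge1$ and $\delta>0$, there are arbitrarily large weighted graphs of treewidth at most $h$ on which every execution of average linkage has ratio at most $\rho_h+\delta$. These graphs are trees when $h=1$ and planar when $h=2$.*

**Proof** Take the hub graph with $h$ and $k$ fixed and $n\to\infty$, and write $s=2hm/n$. We describe an execution in four phases and record the cost of each. A merge of $A$ and $B$ contributes $(|A|+|B|)\,w(A,B)$ to the cost.

*Phase 1.* Consecutive segments of a center path have average similarity at least 1, and all other pairs have average at most 1. So the paths can be merged first. This produces $h$ clusters of size $k$, which we call *hubs*. The cost is $O(1)$.

*Phase 2.* The hubs take turns, in cyclic order, absorbing one leaf at a time. Each takes its $m-k$ private leaves and then $m$ shared leaves.

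We check that these merges are valid. The hub whose turn it is has the smallest size, say $\ell$, and its merge has level $1/\ell$. A leaf has weight at most 1 to each hub, so no pair containing a leaf has a larger average. Hubs are nonadjacent until all private leaves are gone. Afterwards, two hubs holding $j,j'\le m$ shared leaves have average

$$\frac{j+j'}{(m+j)(m+j')}\le\frac1{m+j}\le\frac1\ell .$$

Every merge in this phase has weight 1, and each hub grows to size $2m$. The cost is $2hm^2+O(n)$.

*Phase 3.* Now any two hubs have average $1/(2m)$, as does any hub with any remaining leaf. Merging hubs preserves these averages. So the hubs can be merged into one cluster, one at a time, at cost

$$\sum_{j=2}^h2mj\cdot2m(j-1)=\tfrac43m^2(h^3-h).$$

*Phase 4.* The last $q$ leaves are absorbed, each with weight $h$. The cost is $\frac h2(1-s^2)n^2+O(n)$.

Summing over the phases, and counting the unit edges, gives

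$$\frac{\mathrm{cost}_G(T)}{n^2}=\frac h2-\frac{h^2-1}{6h}s^2+o(1),\qquad\frac Wn=h-\frac{h-1}2s+o(1).$$

Let $\gamma=\frac12\sqrt{(h+7)/(h+1)}$ and $\lambda=1/(1+\gamma)$. Then $\lambda=1-\rho_h<2/3$ and $1-\gamma^2=\frac{3(h-1)}{4(h+1)}$. Choose $m$ and $q$ so that $s$ tends to $\frac{3h\lambda}{2(h+1)}$, which lies in $(0,1)$. Then

$$\frac{\mathrm{cost}_G(T)-\lambda nW}{n^2}\ \longrightarrow\ \frac h2-\lambda h+\frac{3h(h-1)}{8(h+1)}\lambda^2=\frac h2\bigl((1-\lambda)^2-\gamma^2\lambda^2\bigr)=0 .$$

Hence $\mathrm{reward}_G(T)=(\rho_h+o(1))\,nW$.

Let $T'$ be any tree in which each block is a cluster. Every unit edge lies in a block, and the other edges have total weight $O(1)$. So $\mathrm{reward}_G(T')\ge(1-\frac1k-o(1))\,nW$. Taking $k$ large and applying Lemma 2 proves the theorem. ■

### 5.3 Sparse Graphs with Dense Minors

A graph is *2-degenerate* if each of its nonempty subgraphs has a vertex of degree at most two. Such a graph has fewer than $2n$ edges. The next result shows that Theorem 4 needs the sparsity of minors, and not only that of subgraphs.

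**Theorem 13** *For every $\delta>0$, there are arbitrarily large weighted 2-degenerate graphs on which every execution of average linkage has ratio at most $\frac13+\delta$.*

**Proof** Start from the hub graph in the previous proof, with $k\ge h$. Let $n$ and $W$ be its size and total weight. Make two changes.

- Extend each center path by new vertices until it has $hk$ vertices, and give all its edges weight $(hk)^2$.
- Replace each leaf by a path of $h$ vertices whose edges have weight $h/k$. For a private leaf, the first vertex keeps the unit edge. For a shared leaf of block $b$, the $a$-th vertex keeps the unit edge to $c_{a,b}$.

The new graph has $n'=hn$ vertices. It is 2-degenerate: each leaf path can be deleted from one end, always removing a vertex of degree at most two, and then only paths remain.

Average linkage can first merge the center paths into hubs of size $hk$. After that, consecutive segments of a leaf path have average at least $(h/k)/h^2=1/(hk)$, while a segment and a hub have average at most $1/(hk)$. So the leaf paths can be merged next.

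The clusters now correspond to those at the end of Phase 1. The weights between them are the same, and every size is multiplied by $h$. Phases 2–4 therefore remain valid, and the edges inherited from the old unit edges earn $(\rho_h+o(1))\,n'W$.

All other edges have total weight at most $h^2n/k+O(1)$, and $W\ge n-O(1)$. They earn at most $(h^2/k+o(1))\,n'W$. Clustering by blocks still earns at least $(1-\frac1k-o(1))\,n'W$. The ratio is thus at most

$$\frac{\rho_h+h^2/k}{1-1/k}+o(1).$$

Choose $h$ large, then $k$ large, and apply Lemma 2. ■

### 5.4 General Graphs

The last example matches the order of the advantage in Theorem 8.

**Theorem 14** *For every sufficiently large $n$, there is a weighted graph on $n$ vertices on which every execution of average linkage has ratio at most $\frac13+O(n^{-1/2})$.*

**Proof** Take the parabola graph. Both $p^2$ and $r$ are $\Theta(\sqrt n)$. Two groups in different columns meet at most two common rows, because a nonzero polynomial of degree at most two has at most two roots. Hence any two distinct groups are joined by total weight at most 2.

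The algorithm first assembles the groups, in rounds $\ell=1,2,4,\dots,p/2$. Round $\ell$ pairs up consecutive path segments of size $\ell$ in every group, at level $2/\ell^2$. During this round, any two non-isolated clusters have size at least $\ell$ and are joined by weight at most 2. These merges are therefore valid.

Next, any two disjoint unions of groups have average at most $2/p^2$, with equality if they lie in one column. So the algorithm can assemble all the columns. It then merges the columns in some order, and the isolated vertices come last.

The edges of weight 2 have total weight at most $2n+rp(p-1)\le3n$, so they earn at most $3n^2$. The unit edges have total weight $W_0=p^2\binom r2=\Theta(n^{3/2})$. Among any three columns, exactly one pair is joined before the third column, and the $p^2$ edges of that pair each earn $p^2$ from the third. Including the isolated vertices, the unit edges earn at most

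$$p^4\binom r3+p^2W_0\le\Bigl(\frac n3+p^2\Bigr)W_0 .$$

A tree $T'$ in which each row is a cluster earns at least $(n-r)W_0$. The ratio is therefore at most

$$\frac{(n/3+p^2)W_0+3n^2}{(n-r)W_0}=\frac13+O(n^{-1/2}).$$

Lemma 2 removes the dependence on ties. ■

## 6. Conclusion

Average linkage can fall to the ratio of a random tree only on graphs with dense minors. Excluding any fixed minor gives it a constant advantage, whatever the weights. The advantage is exactly $1/6$ on forests and has order $1/h$ for treewidth $h$. On general graphs it has order $n^{-1/2}$.

Several constants remain open. We do not know the exact asymptotic ratio for any treewidth $h\ge2$. Is $2\sqrt3-3$ the answer for treewidth two, or for planar graphs? For $K_p$-minor-free graphs, which include those of treewidth $p-2$, our results place the advantage between $\Omega(1/(p\sqrt{\log p}))$ and $O(1/p)$. It would be interesting to close this gap, and to determine the coefficient of $n^{-1/2}$ for general graphs.
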